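# How Small Must the Covariance Be? A Sharp Power Law for the Noise Margin of Stochastic Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Jiang and Sontag showed that stochastic gradient dynamics are noise-to-state stable for small covariance if the objective has an $L$-Lipschitz gradient and satisfies the $\mathcal K$-Polyak–Łojasiewicz ($\mathcal K$-PL) condition. This paper asks how small the covariance has to be. Let $\bar\mu$ be the saturation level of the $\mathcal K$-PL bound, and suppose that the eigenvalues of the covariance stay in $[(1-\delta)s,s]$. In every dimension $n\ge3$, the largest level $s$ tolerated by all such objectives is
$$
\frac{\bar\mu^2}{L}\,\delta^{-4/(n+1)},
$$
up to constants depending on $n$ and a power of $\log(2/\delta)$. Below this level, stability holds for state-dependent and time-varying noise. Above it, there is a smooth objective with a single critical point on which constant additive noise drives the dynamics to infinity almost surely. Hence the small-covariance restriction cannot be removed, but arbitrarily large noise is tolerated if it is close enough to a constant isotropic one. The same law governs mismatched learning rates.

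## 1 Introduction

Gradient methods are usually run with inexact gradients, and the covariance of the error is seldom known or constant. Noise-to-state stability (NSS) [DKW01, MC14] is suited to this situation. It bounds the state, with high probability, by a decaying function of the initial condition plus a function of the noise intensity. To use such a guarantee, one needs to know the range of intensities for which it holds.

Cui, Jiang and Sontag [CJS24, CJS25] studied objectives that satisfy $\|\nabla\mathcal J\|\ge\mu(\mathcal J-\mathcal J^*)$, where $\mu\in\mathcal K$ may saturate at a finite level $\bar\mu$. For an $L$-Lipschitz gradient, they obtain *small-covariance* NSS (scNSS) [CJS25, Theorem 4.1]. Their Lyapunov function is the objective itself, so their dissipation inequality is informative only for covariances below a multiple of $\bar\mu^2/L$. A comparable signal-to-noise hypothesis appears in [AIMM24]. For constant isotropic noise, PL-type conditions have been connected to convergence and functional inequalities in [CSS24, CS24, FSW25]. To our knowledge, it has not been asked whether large covariance can actually destabilize a $\mathcal K$-PL objective, or what happens between general and isotropic noise.

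We answer both questions. The restriction is necessary, even for constant, nondegenerate, additive noise, and $\bar\mu^2/L$ is the correct scale when only an upper bound on the covariance is known. If the covariance is isotropic up to a relative error $\delta$, the admissible level improves by the factor $\delta^{-4/(n+1)}$. This exponent is optimal for every $n\ge3$.

The stability proof constructs a Lyapunov function by a contraction argument in $L^2$ of the Gibbs measure. It combines the canonical-path method [DS91], Bochner's identity [BGL14], and the perturbation idea of Cordes [Cor56, SS14]. The instability proof uses the ratchet effect, by which unequal temperatures produce directed motion [Rei02, FR07], together with periodic correctors [BLP78]. The difficulty is that a ratchet produces a force of order $\delta$, which is far smaller than the slope imposed by the $\mathcal K$-PL condition. We therefore construct a landscape in which the gradient flow descends by a short route, while the diffusion mostly follows a very long and almost level one.

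The paper is organized as follows. Section 2 collects notation and standard facts. Section 3 defines the noise margin and states the main theorem. Sections 4 and 5 prove stability and instability, respectively. Section 6 treats mismatched learning rates, and Section 7 concludes.

## 2 Notations and Facts

### 2.1 Notations

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\mathrm F}$. The unit ball centered at $z$ is $\mathbb B(z)$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal K_{[0,d)}$ and $\mathcal{KL}$ are those of [CJS25]. The relations $a\lesssim b$ and $a=O(b)$ involve constants that depend only on the dimension $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### 2.2 Useful Facts

**Lemma 2.1** (Itô–Krylov formula [Kry80, Section 2.10]). *For an Itô process in $\mathbb R^n$ with locally bounded coefficients and uniformly positive definite covariance, Itô's formula holds for functions in $W^{2,2n}_{\rm loc}$ up to the exit time from any ball. The process spends zero time in any Lebesgue-null set.*

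**Lemma 2.2.** *There is $\theta_n>0$ with the following property. Suppose $w\in W^{2,2}_{\rm loc}$ solves*
$$\Delta w+\langle E,\nabla^2w\rangle+\langle b,\nabla w\rangle+cw=g,$$
*where $E$ is measurable, $\|E\|_{\mathrm F}\le\theta_n$, and $b,c,g$ are locally bounded. Then $w\in W^{2,2n}_{\rm loc}$.*

*Proof.* By the Calderón–Zygmund inequality [GT01, Chapter 9], $\nabla^2(1-\Delta)^{-1}$ is bounded on $L^q$, uniformly for $2\le q\le2n$. For small $\theta_n$, a single Neumann series therefore inverts $1-\Delta-\langle E,\nabla^2\cdot\rangle:W^{2,q}\to L^q$ for all these $q$. Applying it to cutoffs of $w$ shows that $w\in W^{1,q}_{\rm loc}$ implies $w\in W^{2,q}_{\rm loc}$. Finitely many Sobolev embeddings finish the proof. ∎

**Lemma 2.3** ([Bha78], [Kha12, Chapters 3–4]). *Consider a diffusion with constant positive definite covariance, whose drift is smooth, bounded and Lipschitz.*

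1. *On $\mathbb R^n$, either it is recurrent, or it tends to infinity almost surely from every initial state.*
2. *On $\mathbb R^n$ or a flat cylinder, suppose the generator applied to some nonnegative coercive $\mathcal C^2$ function is at most $-1$ outside a compact set. Then there is an invariant probability with a smooth positive density $m$, and time averages of bounded functions converge almost surely to their $m$-averages.*

In Statement 2, $\nabla\log m$ is bounded, by Harnack's inequality and the interior gradient estimate [GT01].

## 3 The Noise Margin

Consider the overdamped Langevin diffusion
$$
\mathrm dz(t)=-\nabla\mathcal J(z(t))\,\mathrm dt+\Gamma(t)\,\mathrm dB(t),\tag{1}
$$
where $\Gamma$ is a bounded, progressively measurable $n\times n$ matrix process. This includes the noise $\Gamma(t)=G(z(t))\Sigma(t)$ of [CJS25, Theorem 4.1].

**Definition 3.1** (Objective Class). The class $\mathcal F_n(L,\bar\mu)$ consists of the coercive functions $\mathcal J\in\mathcal C^2(\mathbb R^n)$ such that $\|\nabla^2\mathcal J\|\le L$ and $\|\nabla\mathcal J\|\ge\mu(\mathcal J-\mathcal J^*)$ for some $\mu\in\mathcal K$ with $\sup\mu\ge\bar\mu$.

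**Lemma 3.1.** *A coercive $\mathcal C^2$ function with $\|\nabla^2\mathcal J\|\le L$ belongs to $\mathcal F_n(L,\bar\mu)$ if and only if all its critical points are global minimizers and $\liminf_{\|z\|\to\infty}\|\nabla\mathcal J(z)\|\ge\bar\mu$.*

*Proof.* Necessity is immediate. Conversely, $\mu_0(h)=\inf\{\|\nabla\mathcal J\|:\mathcal J-\mathcal J^*\ge h\}$ is positive and nondecreasing for $h>0$, with limit at least $\bar\mu$. Take $\mu(h)=(1+h)^{-1}\int_0^h\mu_0$. ∎

**Definition 3.2** (Noise Margin). Let $\delta\in[0,1]$. The noise is *$\delta$-isotropic with level $s$*, where $s\ge0$ is a constant, if
$$(1-\delta)sI_n\preceq\Gamma(t)\Gamma(t)^\top\preceq sI_n\quad\text{for all }t.$$
The *margin* $d(\mathcal J,\delta)$ is the supremum of the numbers $d$ with the following property. For each $q\in(0,1)$, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_{[0,d)}$ such that
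$$
\mathbb P\big\{\mathcal J(z(t))-\mathcal J^*\le\beta(\mathcal J(z(0))-\mathcal J^*,t)+\gamma(s)\big\}\ge1-q
$$
for all initial states, all $t\ge0$, and all $\delta$-isotropic noises with level $s<d$.

For $\delta=1$, only an upper bound on the covariance is imposed, and this is the scNSS estimate. For $\delta=0$, the covariance is a constant multiple of the identity.

**Theorem 3.1.** *There are constants $c_n,C_n>0$ such that the following hold for all $L,\bar\mu>0$ and $\delta\in(0,1]$.*

1. *Let $n\ge1$ and $\mathcal J\in\mathcal F_n(L,\bar\mu)$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that*
$$
\mathbb E[\mathcal J(z(t))-\mathcal J^*]\le\beta(\mathcal J(z(0))-\mathcal J^*,t)+\gamma(s)\tag{2}
$$
*for every $\delta$-isotropic noise with level $s\le c_n(\bar\mu^2/L)\,\delta^{-4/(n+1)}$.*

2. *Let $n\ge3$. There are a smooth $\mathcal J\in\mathcal F_n(L,\bar\mu)$ with a single critical point, and a constant, diagonal, invertible $\Gamma$, such that $\mathcal J(z(t))\to\infty$ almost surely from every initial state. This noise is $\delta$-isotropic with level $s\le C_n(\bar\mu^2/L)\,\delta^{-4/(n+1)}\log^6(2/\delta)$.*

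By Markov's inequality, it follows that for $n\ge3$,
$$
c_n\frac{\bar\mu^2}{L}\,\delta^{-\frac4{n+1}}\ \le\ \inf_{\mathcal J\in\mathcal F_n(L,\bar\mu)}d(\mathcal J,\delta)\ \le\ C_n\frac{\bar\mu^2}{L}\,\delta^{-\frac4{n+1}}\log^6\frac2\delta .
$$
Letting $\delta\to0$ in Statement 1 also gives $d(\mathcal J,0)=\infty$ for every objective in the class.

**Remark 3.1** (Scaling). Replace $\mathcal J$ by $a\mathcal J(\cdot/b)$ and $z(t)$ by $bz(at/b^2)$, where $a,b>0$. This preserves the form of (1) and maps $(L,\bar\mu,s)$ to $(aL/b^2,a\bar\mu/b,as)$. Hence only $\delta$ and $sL/\bar\mu^2$ matter.

## 4 Stability under Nearly Isotropic Noise

### 4.1 Small Covariance

We first give a direct proof of the small-covariance case, in the form (2).

**Lemma 4.1.** *Let $\mathcal J\in\mathcal F_n(1,1)$ and $s_0=1/(4n)$. An estimate (2) holds for all noises with $\Gamma\Gamma^\top\preceq sI_n$ and $s\le s_0$.*

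*Proof.* Let $\mathcal V=e^{\mathcal J-\mathcal J^*}-1\ge\mathcal J-\mathcal J^*$. Outside a compact set, $\|\nabla\mathcal J\|^2\ge1/2\ge2ns$. Hence the drift of $\mathcal V(z(t))$ is at most
$$
\tfrac12(1+\mathcal V)\big(ns-\|\nabla\mathcal J\|^2\big)\le-\tfrac14(1+\mathcal V)\|\nabla\mathcal J\|^2+Cs,
$$
where $C$ depends on $\mathcal J$. For $\eta>0$, put $\kappa(\eta)=\frac14\min\{1,\mu(\log(1+\eta))^2\}$. The drift is at most $-\kappa(\eta)(\mathcal V-\eta)+Cs$. Itô's formula, localization and Fatou's lemma give
$$
\mathbb E\mathcal V(z(t))\le\eta+\frac1{\kappa(\eta)}\Big(\frac{\mathcal V(z(0))}{1+t}+Cs\Big).
$$
Let $\rho\in\mathcal K_\infty$ be the inverse of $\eta\mapsto\eta\kappa(\eta)$. Choosing $\eta$ to balance the two terms bounds the expectation by $2\rho\big(2\mathcal V(z(0))/(1+t)\big)+2\rho(2Cs)$. ∎

### 4.2 A Poincaré Inequality

In the next two lemmas, $\mathcal J\in\mathcal C^2(\mathbb R^n)$ is coercive, $\|\nabla^2\mathcal J\|\le1$, and $\|\nabla\mathcal J\|\ge\varepsilon$ outside a compact set $K_0$, where $0<\varepsilon\le1$. Steepest descent reaches $K_0$ from every point, and lowers $\mathcal J$ by at least $\varepsilon$ per unit length until it does. Thus $\mathcal J$ grows at least linearly, and the measure $\mathrm d\pi=e^{-\mathcal J}\mathrm dz$ has finite moments of all orders.

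**Lemma 4.2.** *There is a compact set $K$ such that, for all $w\in\mathcal C_c^\infty$,*
$$
\int w^2\,\mathrm d\pi\lesssim\varepsilon^{-(n+1)}\int\big(\|\nabla w\|^2+\mathbf 1_Kw^2\big)\,\mathrm d\pi .
$$

*Proof.* Step 1: we remove the region where the gradient is large. Integration by parts and Young's inequality give
$$\int\|\nabla\mathcal J\|^2w^2\,\mathrm d\pi\le\int(2nw^2+4\|\nabla w\|^2)\,\mathrm d\pi.$$
With $\mathcal S=\{\|\nabla\mathcal J\|^2\le4n\}$, it follows that
$$\int w^2\,\mathrm d\pi\le2\int_{\mathcal S}w^2\,\mathrm d\pi+2\int\|\nabla w\|^2\,\mathrm d\pi.$$

Step 2: we follow steepest descent from $\mathcal S$. Let $Q$ be a closed unit lattice cube that contains a point $z\in\mathcal S$. Let $\zeta(\tau)$ be the unit-speed steepest descent curve from $z$, stopped on reaching $K_0$. Put $E(\tau)=\mathcal J(z)-\mathcal J(\zeta(\tau))\ge\varepsilon\tau$. Along this curve,
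$$\tfrac{\mathrm d}{\mathrm d\tau}\|\nabla\mathcal J\|^2\le2\|\nabla\mathcal J\|=2E',$$
so $\|\nabla\mathcal J(\zeta(\tau))\|^2\le4n+2E(\tau)$. By Taylor's formula, whenever $\|y-\zeta(\tau)\|\le2\sqrt n$,
$$
\mathcal J(y)\le\mathcal J(z)-E(\tau)/2+O(1)\le\min_Q\mathcal J-\varepsilon\tau/2+O(1).\tag{3}
$$

Step 3: we sum along the curve. Choose *distinct* lattice cubes $Q_0=Q,\dots,Q_N$, each containing a point $\zeta(\tau_i)$, such that consecutive cubes touch and $Q_N$ meets $K_0$. An arc of unit length meets $O(1)$ cubes, so $\sum_ie^{-\varepsilon\tau_i/4}\lesssim1/\varepsilon$.

Let $Q_i^*$ be the concentric cube of side 3. The Poincaré inequality on these cubes and the Cauchy–Schwarz inequality give
$$
\int_Qw^2\lesssim\int_{Q_N}w^2+\Big(\sum_i\|\nabla w\|_{L^2(Q_i^*)}\Big)^2\lesssim\int_{Q_N}w^2+\frac1\varepsilon\sum_ie^{\varepsilon\tau_i/4}\int_{Q_i^*}\|\nabla w\|^2 .
$$
Let $K$ be the union of the lattice cubes that meet $K_0$. The $Q_i^*$ have bounded overlap, and $\tau_i\ge\|y-z\|-2\sqrt n$ for $y\in Q_i^*$. Therefore (3) yields
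$$
\int_Qw^2\,\mathrm d\pi\lesssim\frac1\varepsilon\int e^{-\varepsilon\|y-z\|/4}\big(\|\nabla w\|^2+\mathbf 1_Kw^2\big)(y)\,\mathrm d\pi(y).
$$
For fixed $y$, the sum of $e^{-\varepsilon\|y-z\|/4}$ over all starting cubes $Q$ is $O(\varepsilon^{-n})$. Summing and using Step 1 completes the proof. ∎

### 4.3 A Lyapunov Function for Large Covariance

Write $\mathcal L_0=\Delta-\langle\nabla\mathcal J,\nabla\cdot\rangle$.

**Lemma 4.3.** *There are $\theta\asymp\varepsilon^{(n+1)/2}$ with $\theta\le1/2$, constants $\kappa,C>0$, and a continuous function $\mathcal V\in W^{2,2n}_{\rm loc}$ such that $\mathcal V\ge\mathcal J-\mathcal J^*$ and*
$$
\mathcal L_0\mathcal V+\theta\|\nabla^2\mathcal V\|_{\mathrm F}\le-\kappa\mathcal V+C\quad\text{almost everywhere}.\tag{4}
$$

*Proof.* Let $\|\cdot\|_\pi$ denote the norm of $L^2(\pi)$, with the Frobenius norm used for matrices. Let $\mathcal A=-\mathcal L_0+\mathbf 1_K$ be the self-adjoint operator of the quadratic form in Lemma 4.2. Then $\mathcal A\ge\lambda$ for some $\lambda\asymp\varepsilon^{n+1}$ with $\lambda\le1$, and $\mathcal A^{-1}$ preserves nonnegativity. Since $\nabla\mathcal J$ grows at most linearly, cutting off and mollifying shows that $\mathcal C_c^\infty$ is a core and that $\mathcal J-\mathcal J^*$ lies in the domain.

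On this core, Bochner's identity reads
$$
\|\mathcal L_0w\|_\pi^2=\|\nabla^2w\|_\pi^2+\int\langle\nabla w,\nabla^2\mathcal J\,\nabla w\rangle\,\mathrm d\pi .
$$
Hence $\|\nabla^2w\|_\pi\le\|\mathcal L_0w\|_\pi+\|\nabla w\|_\pi$ on the whole domain. For $w=\mathcal A^{-1}g$, we have $\|\nabla w\|_\pi^2+\|\mathbf 1_Kw\|_\pi^2\le\|g\|_\pi^2/\lambda$. Consequently,
$$
\|\nabla^2\mathcal A^{-1}g\|_\pi\le3\lambda^{-1/2}\|g\|_\pi .
$$

Set $\theta=\sqrt\lambda\min\{1/12,\theta_n\}$ and $g_0=\max\{\mathcal A(\mathcal J-\mathcal J^*),0\}$. The map
$$
g\longmapsto\theta\|\nabla^2\mathcal A^{-1}g\|_{\mathrm F}+\tfrac\lambda4\mathcal A^{-1}g+g_0
$$
is a contraction, with constant $1/2$, of the nonnegative cone of $L^2(\pi)$. Let $g$ be its fixed point, and put $\mathcal V=\mathcal A^{-1}g$. Since $g\ge g_0$, we have $\mathcal V\ge\mathcal J-\mathcal J^*$. Moreover,
$$
\mathcal L_0\mathcal V+\theta\|\nabla^2\mathcal V\|_{\mathrm F}=-\tfrac\lambda4\mathcal V-g_0+\mathbf 1_K\mathcal V .
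$$
Apply Lemma 2.2 with $E=\theta\nabla^2\mathcal V/\|\nabla^2\mathcal V\|_{\mathrm F}$, taken to be zero where the Hessian vanishes. Then $\mathcal V\in W^{2,2n}_{\rm loc}$, so $\mathcal V$ is continuous and bounded on $K$. This gives (4). ∎

*Proof of Statement 1 of Theorem 3.1.* By scaling, let $L=\bar\mu=1$, and put $d=c_n\delta^{-4/(n+1)}$. Lemma 4.1 covers $s\le s_0$, so suppose $d>s_0$. Cover $[s_0,d]$ by finitely many intervals $[(1-\delta)s_i,s_i]$ with $s_i\in[s_0,d]$. If $s$ lies in the $i$th interval, then $(1-2\delta)s_iI_n\preceq\Gamma\Gamma^\top\preceq s_iI_n$.

Rescale so that $s_i$ becomes $2$ and $L$ remains $1$. The saturation level becomes $\sqrt{2/s_i}$, so Lemma 4.3 applies with $\varepsilon=\sqrt{s_0/s_i}$. For sufficiently small $c_n$, the rescaled noise satisfies
$$
\|\tfrac12\Gamma\Gamma^\top-I_n\|_{\mathrm F}\le2\sqrt n\,\delta\le2\sqrt n\,(c_n/s_0)^{(n+1)/4}\varepsilon^{(n+1)/2}\le\theta .
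$$
By (4), Lemma 2.1, localization and Fatou's lemma,
$$\mathbb E\mathcal V(z(t))\le e^{-\kappa t}\mathcal V(z(0))+C/\kappa.$$
Continuity of $\mathcal V$ and coercivity of $\mathcal J$ give $\mathcal V\le\omega(\mathcal J-\mathcal J^*)+C'$ for some $\omega\in\mathcal K$. In the original units $s\ge s_0$, so the additive constants are bounded by a multiple of $s$. This proves (2) on each interval. Adding these finitely many bounds to that of Lemma 4.1 proves the statement. ∎

## 5 Divergence under Constant Anisotropic Noise

Let $n\ge3$. Write $z=(x,u)\in\mathbb R\times\mathbb R^{n-1}$, and let $e_0$ be the unit vector of the $x$-axis. We use the constant covariance
$$
\Gamma\Gamma^\top=2D,\qquad D=I_n+\delta e_0e_0^\top,\tag{5}
$$
which is $\delta$-isotropic with level $2(1+\delta)$. The class of $\delta$-isotropic noises increases with $\delta$, so it suffices to treat sufficiently small $\delta$. Throughout, $o(1)$ refers to $\delta\to0$.

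The objective will increase along the $x$-axis. For $n=3$, its low region is a pleated fan attached to that axis. The gradient flow slides to the axis and descends along it. The diffusion spends most of its time far from the axis, where it can change $x$ appreciably only by following the pleats. Each further dimension folds this route again. A fine texture then pushes the diffusion uphill along it.

### 5.1 A Periodic Ratchet

On the torus $(\sigma,x)\in(\mathbb R/2\pi\mathbb Z)^2$, let $V=\cos\sigma\cos x-\sin2\sigma$. For $a\in\mathbb R$, let $\chi_a$ be the mean-zero solution of the elliptic equation
$$
\operatorname{div}i_a=0,\qquad i_a=e^{-aV}\big(-\partial_\sigma\chi_a,\ a\,\partial_xV-\partial_x\chi_a\big).
$$
It is smooth in $(a,\sigma,x)$, and $\chi_0=0$.

**Lemma 5.1.** *There is a periodic function $\Theta_a$, smooth in $(a,\sigma,x)$ and with $\Theta_0=0$, such that*
$$
i_a=\big(\iota(a)+\partial_x\Theta_a,\ -\partial_\sigma\Theta_a\big),\qquad\iota(a)=a^3/16+O(a^4).
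$$
*In particular, $\iota^{1/3}$ is a smooth local diffeomorphism at $0$.*

*Proof.* Both $V$ and $\chi_a$ are even in $x$, so the mean of $i_a$ has the form $(\iota(a),0)$. A divergence-free field with mean zero has a periodic stream function, which gives $\Theta_a$.

The equation for $\chi_a$ is
$$\Delta\chi_a=a\,\partial_x^2V-a^2(\partial_xV)^2+a\langle\nabla V,\nabla\chi_a\rangle.$$
Thus $\chi_a=a\chi^{(1)}+a^2\chi^{(2)}+O(a^3)$, with
$$
\chi^{(1)}=\tfrac12\cos\sigma\cos x,\qquad
\chi^{(2)}=\tfrac1{16}(\cos2\sigma-\cos2x)+\big(\tfrac14\sin\sigma-\tfrac1{20}\sin3\sigma\big)\cos x .
$$
The means of $V\partial_\sigma\chi^{(1)}$, $V\partial_\sigma\chi^{(2)}$ and $\frac12V^2\partial_\sigma\chi^{(1)}$ are $0$, $1/8$ and $1/16$. Hence the mean of $-e^{-aV}\partial_\sigma\chi_a$ is $(1/8-1/16)a^3+O(a^4)$. ∎

### 5.2 Construction of the Objective

**Parameters.** Set
$$
M=\delta^{-1/(n+1)},\quad H=\lceil4n\log M\rceil,\quad p=H^3,\quad R=pM^2,\quad\varepsilon=c_0/R .
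$$
The constant $c_0\in(0,1/4]$ depends only on $n$ and is chosen in Lemma 5.5. Implicit constants do not depend on it. For small $\delta$, we have $p\le M$, $\log R\lesssim H$ and $e^{-H}R^{n-1}\le1$.

We work on the cylinder $\mathcal Z=(\mathbb R/2\pi p\mathbb Z)\times\mathbb R^{n-1}$, and write $\mathcal I[f]=(2\pi p)^{-1}\int_{\mathcal Z}f\,\mathrm dz$.

Fix a smooth nondecreasing function $\ell$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $h=\frac32\sin-\frac12\sin^3$. Its range is $[-1,1]$, and $h'=\frac32\cos^3$.

**Coordinates.** Put $r=\sqrt{u_1^2+u_2^2}$, and define
$$
\begin{aligned}
y_1&=\arg(u_2+\mathrm iu_1)\in(-\pi,\pi],& y_j&=u_j/R-3&&(2\le j\le n-1),\\
\xi_1&=x/p,&\xi_j&=My_{j-1}&&(2\le j\le n-2),\\
\rho_1&=r,&\rho_j&=|u_{j+1}|&&(2\le j\le n-2),\\
v_{n-1}&=y_{n-1},&v_j&=y_j-h(\xi_j)&&(1\le j\le n-2).
\end{aligned}
$$

**Slope and walls.** Define
$$
A=\frac1R\sum_{i=1}^{n-1}\sqrt{1+u_i^2},\qquad
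W=H-H\Big[1-\ell\Big(\frac{\|u\|}{13nR}\Big)\Big]\prod_{j=1}^{n-2}\Big[1-\ell\Big(\frac{\rho_j}p\Big)\ell(4|v_j|)\Big].
$$
The singularities of $y_1$ do not affect $W$. Indeed, the factor with $j=1$ equals $1$ for $r\le p$, and it does not depend on $y_1$ when $|y_1|\ge3/2$. If the factor with $j=2$ is present, then $\ell(4|v_2|)=1$ for $u_2\le3R/2$. Thus $W$ is smooth, and
$$
0\le W\le H,\qquad\|\nabla W\|\lesssim H/p,\qquad\|\nabla^2W\|\lesssim H/p^2.\tag{6}
$$

Let $\partial_{\rho_j}$ be the radial derivative in $(u_1,u_2)$ for $j=1$, and in $u_{j+1}$ for $j\ge2$. It annihilates $v_1,\dots,v_j$ and every $\rho_i$ with $i\ne j$. Therefore
$$
\partial_{\rho_j}W\ge0\quad\text{whenever }\rho_i\le p\text{ for all }i>j.\tag{7}
$$

The long route is the tube
$$\mathcal T=\{|v_j|\le1/4\text{ for }1\le j\le n-1\}.$$
On it, $|y_j|\le5/4$ for all $j$. Hence $7R/4\le u_j\le17R/4$ for $j\ge2$, $|u_1|\le13R$, and $W=0$. The map $y\mapsto v$ is triangular with unit diagonal. So $(x,v)$ are coordinates on $\mathcal T$, and
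$$
\mathrm dv=\varrho R^{1-n}\,\mathrm du,\qquad\varrho=Ru_2/r^2\asymp1.\tag{8}
$$
In particular, $\mathcal I[\mathbf 1_{\mathcal T}]\asymp R^{n-1}$.

The next lemma supplies a texture $P$ whose ratchet current follows the tube.

**Lemma 5.2.** *There are smooth functions $P,\chi$ and a smooth divergence-free field $j_*$ on $\mathcal Z$, all supported in $\mathcal T$, such that:*

1. *$P$, $\nabla P$, $\nabla^2P$, $\chi$, $\nabla\chi$ and $j_*$ are $O(1)$, and $|\partial P/\partial u_{n-1}|\le1/(4R)$;*
2. *$(\partial_xP)e_0-\nabla\chi=e^{A+P}j_*+O(1/p)$;*
3. *$\mathcal I[\langle j_*,e_0\rangle]=c_*(pM)^{n-1}$, where $c_*>0$ depends only on $n$.*

*Proof.* Step 1: we construct a flow along the tube. Let $X$ be the vector field $\partial/\partial x$ of the coordinates $(x,v)$, that is,
$$
X=e_0+\sum_{j=1}^{n-2}\frac{M^{j-1}}p\Big(\prod_{i\le j}h'(\xi_i)\Big)\frac\partial{\partial y_j}.
$$
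Fix a nonzero smooth function $\psi\ge0$ supported in $(-1/4,1/4)^{n-1}$. For a small constant $c_1>0$, put
$$j_0=c_1^3M^{1-n}\varrho\,\psi(v)^3X.$$
By (8), $j_0$ is divergence-free, and its flux through each section $\{x=\text{const}\}$ is $c_1^3(R/M)^{n-1}\int\psi^3$. This has the form required in Statement 3.

Set $\sigma=r$ if $n=4$, and $\sigma=u_{n-2}$ otherwise. On $\mathcal T$, we have $\|\nabla\sigma\|=1$, $\|\nabla^2\sigma\|\lesssim1/R$, and $\partial/\partial y_{n-2}=R\vartheta\nabla\sigma$. Here $\vartheta$ equals $r^2/(Ru_2)$ for $n=3$, $r/u_2$ for $n=4$, and $1$ for $n\ge5$. Every $\partial/\partial y_j$ has length $O(R)$, and $RM^{n-3}/p=M^{n-1}$. Thus the last term of $X$ dominates:
$$
j_0=e^{-A}b^3\nabla\sigma+O(1/M),\qquad
b=c_1\psi(v)\big((3/2)^{n-2}e^A\varrho\vartheta\big)^{1/3}\prod_{i=1}^{n-2}\cos\xi_i .
$$
The function $b$ is smooth, with $|b|\lesssim c_1$, $\|\nabla b\|\lesssim c_1/p$ and $\|\nabla^2b\|\lesssim c_1$. The phases $\xi_i$ do not depend on $u_{n-1}$, so also $|\partial b/\partial u_{n-1}|\lesssim c_1/R$.

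Step 2: we choose the texture. By Lemma 5.1, for small $c_1$ the equation $\iota(a)=b^3$ defines a smooth function $a(z)$ with the same support and the same bounds as $b$. Set
$$
P=a(z)V(\sigma,x),\qquad\chi=\chi_{a(z)}(\sigma,x),\qquad\Theta=e^{-A}\Theta_{a(z)}(\sigma,x),
$$
$$
j_*=j_0+(\partial_x\Theta)\nabla\sigma-\operatorname{div}_u(\Theta\nabla\sigma)\,e_0 .
$$
The field $j_*-j_0$ is divergence-free and has zero flux, which gives Statement 3. Since $\sigma$ does not depend on $u_{n-1}$, Statement 1 holds once $c_1$ is fixed sufficiently small.

Finally, derivatives that fall on $a$, $A$ or $\nabla\sigma$ contribute $O(1/p)$. Up to such errors, both $e^Aj_*$ and $e^{-P}((\partial_xP)e_0-\nabla\chi)$ equal $i_a(\sigma,x)$, written in the orthonormal frame $(\nabla\sigma,e_0)$. This is Statement 2. ∎

Fix a smooth even function $\varphi$ with $\varphi'>0$ on $(0,\infty)$ and $\varphi(x)=|x|$ for $|x|\ge1$. The objective is
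$$
\mathcal J(x,u)=\varepsilon\varphi(x)+A+\ell(x/p)\,(W+P).\tag{9}
$$

**Lemma 5.3.** *The function (9) has a single critical point and belongs to $\mathcal F_n(L_n,\varepsilon)$, where $L_n$ depends only on $n$.*

*Proof.* Coercivity is clear. The Hessian bound follows from (6) and Lemma 5.2. For the gradient, there are three cases.

- On $\mathcal T$, $W$ attains its minimum, so $\nabla W=0$. Hence $\partial\mathcal J/\partial u_{n-1}\ge1/(2R)-1/(4R)\ge\varepsilon$.
- Outside $\mathcal T$, suppose that some $\rho_j\ge p$, and take the largest such $j$. By (7), $\partial_{\rho_j}\mathcal J\ge\partial_{\rho_j}A\ge1/(2R)$.
- If all $\rho_j<p$, then locally $\mathcal J=\varepsilon\varphi(x)+A$. Its only critical point is the origin, and $|\partial_x\mathcal J|=\varepsilon$ for $|x|\ge1$.

Lemma 3.1 now applies. ∎

### 5.3 A Coordinate with Small Energy

The following lemma quantifies how hard it is to move in the $x$-direction without climbing the walls.

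**Lemma 5.4.** *There is a smooth function $\Phi$ such that $\Phi-x$ is defined on $\mathcal Z$ and*
$$
|\Phi-x|\lesssim p,\qquad\|\nabla\Phi\|\lesssim1\ \text{everywhere},\qquad\|\nabla\Phi\|\lesssim M^{1-n}\ \text{on }\mathcal T .
$$
*Moreover, for every measurable $m\ge0$ on $\mathcal Z$,*
$$
\mathcal I\big[\mathbf 1_{\{W<H\}}m\|\nabla\Phi\|^2\big]\lesssim Hp^{n-1}\sup_{W(z)<H}\int_{\mathbb B(z)}m .\tag{10}
$$

*Proof.* Define
$$
S(\xi,y)=2\pi\,\frac{\int_0^\xi\ell(4|y-h(\tau)|-2)\,\mathrm d\tau}{\int_0^{2\pi}\ell(4|y-h(\tau)|-2)\,\mathrm d\tau}.
$$
The denominator is positive because $h$ takes both values $\pm1$. The function $S-\xi$ is smooth, periodic in $\xi$, and zero for $|y|\ge2$. In addition,
$$
\partial_\xi S(\xi,y)=0\quad\text{if }|y-h(\xi)|\le3/4.\tag{11}
$$

Set $\tilde y_{n-2}=y_{n-2}$, and recursively $\tilde y_{j-1}=S(\xi_j,\tilde y_j)/M$ for $j=n-2,\dots,2$. Then $\tilde y_j=y_j+O(1/M)$ and $\|\nabla\tilde y_j\|\lesssim1/r+1/R$. Put
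$$
\Phi=x+\ell(r/p)\big(pS(\xi_1,\tilde y_1)-x\big).
$$
Near $r=0$ and near $y_1=\pm\pi$ we have $\Phi=x$, so $\Phi$ is smooth. The first two bounds follow directly.

Suppose $W(z)<H$. Then $\|u\|\lesssim R$, and $\rho_j\ge2p$ implies $|v_j|<1/2$. For $j\ge2$, the latter inequality gives $u_j\ge3R/2$, and hence $\rho_{j-1}\ge2p$. So if $k$ is the largest index with $\rho_k\ge2p$, then $r\ge2p$ and $|v_j|<1/2$ for all $j\le k$. By (11), $\partial_\xi S(\xi_j,\tilde y_j)=0$ for these $j$. The chain rule gives
$$
\|\nabla\Phi\|\lesssim\frac{pM^{1-k}}{p+r}.\tag{12}
$$
If there is no such index, (12) holds with $k=1$. On $\mathcal T$, we have $k=n-2$ and $r\asymp R$, which gives the third bound.

Cover the points with a given index $k$ by unit balls centered at such points, with bounded overlap. The right side of (12) varies by a bounded factor on each ball. The balls lie in a region where $\|u\|\lesssim R$ and $\rho_j\lesssim p$ for $j>k$. Per unit length in $x$, the integral over that region of the squared right side of (12) is
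$$
\lesssim p^2M^{2-2k}\,(\log R)\,R^{k-1}p^{n-2-k}=p^{n-1}\log R .
$$
Summing over $k$ proves (10). ∎

### 5.4 The Mean Velocity

For $x\ge2p$, the objective (9) equals $\tilde{\mathcal J}=\varepsilon x+A+W+P$, whose gradient is periodic in $x$.

**Lemma 5.5.** *Let $c_0$ and then $\delta$ be sufficiently small. For the diffusion (1) with objective $\tilde{\mathcal J}$ and covariance (5), the ratio $x(t)/t$ converges almost surely to a positive constant.*

*Proof.* For large $\|u\|$, the drift of $u$ is $-\nabla A$. So Lemma 2.3 applies on $\mathcal Z$ with the function $\|u\|^2$. Let $m$ be a positive multiple of the invariant density, to be normalized below. The stationary current
$$j=-m\nabla\tilde{\mathcal J}-D\nabla m$$
is divergence-free. By the ergodic theorem, $x(t)/t\to\mathcal I[\langle j,e_0\rangle]/\mathcal I[m]$.

Since $j/m$ is bounded and $m$ is integrable, a cutoff argument gives
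$$
\mathcal I[\langle j,\nabla w\rangle]=0\quad\text{for every smooth }w\text{ on }\mathcal Z\text{ with bounded gradient}.\tag{13}
$$
It therefore suffices to prove that $\mathcal I[\langle j,\nabla\Phi\rangle]>0$.

Step 1: we compare $m$ with an approximate stationary density. Let
$$
U=A+W+P+\varepsilon(x-\Phi)-\delta\chi,\qquad m_0=e^{-U}\asymp e^{-A-W},\qquad f=m/m_0 .
$$
A direct calculation gives
$$
-\nabla\tilde{\mathcal J}+D\nabla U=-\varepsilon\nabla\Phi+\delta\big((\partial_xU)e_0-\nabla\chi\big).
$$
By (6), $\partial_xU=\partial_xP+O(H/p)$. On $\mathcal T$, we also have $U=A+P+O(1/p)$. Statement 2 of Lemma 5.2 thus yields
$$
j=\delta fj_*+m\,(F-D\nabla\log f),\qquad\|F\|\lesssim\varepsilon\|\nabla\Phi\|+\delta H/p,\tag{14}
$$
for a vector field $F$. Introduce the finite quantities
$$
\mathcal D=\mathcal I[m\|\nabla\log f\|^2],\qquad\mathcal G=\mathcal I[m\|F\|^2],\qquad\mathcal E=\mathcal I[m\|\nabla\Phi\|^2].
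$$
Take $w=\log f$ in (13). The term $\mathcal I[\langle j_*,\nabla f\rangle]$ vanishes because $j_*$ is divergence-free with compact support. Since $D\succeq I_n$, the Cauchy–Schwarz inequality gives
$$
\mathcal D\le\mathcal G\lesssim\varepsilon^2\mathcal E+(\delta H/p)^2\,\mathcal I[m].\tag{15}
$$

Step 2: we estimate $m$ below the top of the walls. Let $g=\sqrt f$, so that $\mathcal D=4\mathcal I[m_0\|\nabla g\|^2]$. Normalize $m$ so that $g$ has mean $1$ on $\mathbb B(0)$.

Given $z$ with $W(z)<H$, shrink $\rho_{n-2},\dots,\rho_1$ to zero in this order, and then move along the axis to the origin of $\mathcal Z$. This path has at most $n$ straight segments and length $O(R)$. By (7), $W$ does not increase along it. Hence $m_0\gtrsim e^{-W(z)}$ on its unit neighborhood, while $m_0\asymp e^{-W(z)}$ on $\mathbb B(z)$.

Integrate $\nabla g$ along the translates of the path by $\zeta\in\mathbb B(0)$, and apply the Cauchy–Schwarz inequality. Only a length $O(1)$ of the path lies within unit distance of any given point, so
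$$
\int_{\mathbb B(0)}\big(g(z+\zeta)-g(\zeta)\big)^2\,\mathrm d\zeta\lesssim R\,e^{W(z)}\int_{\mathcal Z}m_0\|\nabla g\|^2 .
$$
Together with the Poincaré inequality on $\mathbb B(0)$, and with $\eta=Rp\,\mathcal D$, this gives
$$
\int_{\mathbb B(z)}(g-1)^2m_0\lesssim\eta,\qquad\int_{\mathbb B(z)}m\lesssim1+\eta\qquad\text{if }W(z)<H.\tag{16}
$$

Step 3: we estimate $m$ on top of the walls. The measure $e^{-A}\mathrm dz$ is comparable to the product of the uniform measure on the circle and two-sided exponential measures of scale $R$. Its Poincaré constant is therefore $O(R^2)$ [BGL14, Chapter 4]. By (8), $\mathcal T$ carries a fraction $\asymp1$ of its mass. Thus
$$
\mathcal I[e^{-A}g^2]\lesssim R^2\,\mathcal I[e^{-A}\|\nabla g\|^2]+\mathcal I[\mathbf 1_{\mathcal T}g^2].
$$
Everywhere $m_0\gtrsim e^{-H-A}$, and on $\{W=H\}$ the reverse bound holds too. Multiplying by $e^{-H}$ and using (16), we obtain
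$$
\mathcal I[\mathbf 1_{\{W=H\}}m]\lesssim R^2\mathcal D+e^{-H}R^{n-1}(1+\eta)\le R^2\mathcal D+1+\eta.\tag{17}
$$

Step 4: we close the estimates. By (10), (16) and (17),
$$
\mathcal E\lesssim(1+\eta)Hp^{n-1}+R^2\mathcal D,\qquad\mathcal I[m]\lesssim(1+\eta)R^{n-1}+R^2\mathcal D .
$$
Put $N=H^2p^{n-1}$, and note that $\delta^2=(p/R)^{n+1}$. Substitution into (15) gives
$$
\mathcal D\le\mathcal G\lesssim(1+\eta)\frac N{R^2}+(c_0^2+o(1))\mathcal D=\frac N{R^2}+(c_0^2+o(1))\mathcal D .
$$
The last equality uses $\eta N/R^2=(pN/R)\mathcal D$ and $pN/R\to0$. Fix $c_0$ small enough to absorb the last term. Then
$$
\mathcal D\le\mathcal G\lesssim N/R^2,\qquad\eta=o(1),\qquad\mathcal E\lesssim N.\tag{18}
$$

Step 5: we compute the velocity. By (14),
$$
\mathcal I[\langle j,\nabla\Phi\rangle]=\delta\,\mathcal I[\langle j_*,\nabla\Phi\rangle]+\delta\,\mathcal I[(f-1)\langle j_*,\nabla\Phi\rangle]+O\big(\sqrt{\mathcal G\mathcal E}\big).
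$$
Since $\Phi-x$ is periodic and $j_*$ is divergence-free, the first term equals
$$c_*\delta(pM)^{n-1}=c_*p^n/R=c_*HN/R.$$
By (16), $\mathcal I[\mathbf 1_{\mathcal T}|f-1|]\lesssim(\sqrt\eta+\eta)R^{n-1}$. Since $\|\nabla\Phi\|\lesssim M^{1-n}$ on $\mathcal T$, the second term is $o(1)$ times the first. The third is $O(N/R)$ by (18). As $H\to\infty$, the sum is positive for small $\delta$. ∎

*Proof of Statement 2 of Theorem 3.1.* By Lemma 5.5, the diffusion for $\tilde{\mathcal J}$ started at the origin satisfies $x(t)\to\infty$, and hence $\inf_tx(t)>-\infty$, almost surely. Translate the initial state by sufficiently many periods. With positive probability, the diffusion then stays in $\{x>2p\}$ forever and tends to infinity.

On this event, it coincides with the diffusion for the objective (9). The latter is therefore not recurrent. By Lemma 2.3, it tends to infinity almost surely from every initial state.

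By Lemma 5.3, this example satisfies
$$
\frac{sL}{\bar\mu^2}\le\frac{4L_n}{\varepsilon^2}=\frac{4L_n}{c_0^2}H^6M^4\le C_n\,\delta^{-4/(n+1)}\log^6(2/\delta).
$$
Remark 3.1 transfers it to any prescribed $L$ and $\bar\mu$. ∎

## 6 Application to Mismatched Learning Rates

Suppose that the noise is exactly isotropic, but the learning rates in different directions differ slightly:
$$
\mathrm dz=-\Lambda\nabla\mathcal J(z)\,\mathrm dt+\sqrt s\,\mathrm dB,\qquad(1-\delta)I_n\preceq\Lambda\preceq I_n,\tag{19}
$$
where $\Lambda$ is constant and symmetric, and $0<\delta\le1/2$.

**Theorem 6.1.** *There are constants $c_n',C_n'>0$ such that:*

1. *For every such $\Lambda$ and every $\mathcal J\in\mathcal F_n(L,\bar\mu)$, system (19) satisfies an estimate (2) for $s\le c_n'(\bar\mu^2/L)\,\delta^{-4/(n+1)}$.*
2. *For $n\ge3$, there are a diagonal $\Lambda$, an objective in $\mathcal F_n(L,\bar\mu)$, and a level $s\le C_n'(\bar\mu^2/L)\,\delta^{-4/(n+1)}\log^6(2/\delta)$ for which (19) diverges almost surely.*

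*Proof.* The process $\Lambda^{-1/2}z$ solves (1) with objective $\mathcal J\circ\Lambda^{1/2}$ and covariance $s\Lambda^{-1}$. This covariance is $\delta$-isotropic with level $s/(1-\delta)$. In either direction, the change of variables alters $L$ and $\bar\mu^2$ by factors of at most $2$. Both statements now follow from Theorem 3.1, with $\Lambda=D^{-1}$ for the second. ∎

## 7 Conclusions

For smooth $\mathcal K$-PL objectives in dimension $n\ge3$, small-covariance NSS cannot be upgraded to NSS, even when the noise is constant and additive. The worst-case margin has order $\bar\mu^2/L$ for general noise. As the noise approaches a constant isotropic one, the margin grows like $\delta^{-4/(n+1)}$, and this exponent is optimal.

Three points are not settled here. The two bounds differ by a logarithmic factor, and the dependence of the constants on $n$ is not tracked. In dimension two, only the lower bound on the margin is proved, because the construction of Section 5 needs three dimensions.
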